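# Sharp Effects of Jamming on Invertible Linear Control Loops with Random Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-triggered linear feedback loop is considered whose packets are lost at random and are also jammed at rate at most $\varepsilon$. The open-loop and closed-loop matrices are assumed invertible. The random losses follow a time-inhomogeneous Markov chain with transition probabilities bounded away from zero. We show that the growth exponent of the state exceeds the uniform exponent of the unjammed loop by at most $O(\varepsilon)$ if the attacker knows only the past, and by at most $O(\sqrt\varepsilon)$ if it also knows the future losses. For Bernoulli losses, the worst increase in the second case is either of order exactly $\sqrt\varepsilon$ or at most of order $\varepsilon\ln(1/\varepsilon)$. We identify which case holds and show that both orders occur. For Bernoulli losses and irreducible loops, we also obtain a necessary and sufficient Lyapunov condition for a negative worst-case exponent against attackers who know the past.

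## I. Introduction

Control packets may be lost by accident or by design. When the losses are purely random, almost sure exponential stability of a linear loop is decided by the Lyapunov exponent of a random matrix product [5]–[7]. When they are purely malicious, one usually limits the attacker's budget and studies the worst case [4].

Cetinkaya, Ishii, and Hayakawa [1], [2] brought the two causes into one model. For loss probability $p$ and jamming rate $\varepsilon$, they bound the long-run failure ratio by $p+(1-p)\varepsilon$ when jamming is independent of the random losses, and by $p+\varepsilon$ under arbitrary dependence. They derive sufficient stability conditions from this ratio, which are sharpened by lifting in [3]. A test that sees only the ratio, however, must allow the random losses to fall at the worst instants. It cannot tell how much jamming really adds to them, or what knowledge of them is worth to the attacker. The two ratios suggest that the damage is linear in $\varepsilon$ and that knowledge changes only a constant.

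In this paper we answer these questions for loops that attempt a transmission at every step and have invertible open-loop and closed-loop matrices. We measure damage by the increase of the growth exponent.

- The linear law holds for every such loop if the attacker foresees only a bounded number of random losses. Under arbitrary dependence the increase is $O(\sqrt\varepsilon)$. Both statements hold for time-inhomogeneous Markov losses with transition probabilities bounded away from zero (Theorem 3.1).
- For Bernoulli losses and irreducible loops, the worst exponent against attackers who know the past is given exactly by a nonquadratic version of the condition in [1] (Theorem 4.1).
- Under arbitrary dependence the linear law can fail. For Bernoulli losses the increase has order $\sqrt\varepsilon$ if a certain resonance is present, and is $O(\varepsilon\ln(1/\varepsilon))$ otherwise (Theorem 4.2). The logarithm is needed for a large class of planar loops (Theorem 4.3), including the plant and gain of the example in [1].

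The main tool is a bound on cancellations in random matrix products. For independent, identically distributed, strongly irreducible products, such bounds are classical [8], [9], and the linear law in that special case can be deduced from them. Dependence of the exponent on stationary probabilities is studied in [10], and nonstationary products are studied in [11], [12]. None of these works involves an adversary. Our proof of the bound is self-contained. It borrows the use of contracting words in general position from [13], and their random insertion from [14], [15].

Section II describes the model, Section III gives the upper bounds, and Section IV gives the exact results for Bernoulli losses. Section V contains examples, one of which shows that invertibility cannot be dropped. Section VI concludes the paper.

We write $\|\cdot\|$ for the Euclidean norm and the induced norm, $M|_V$ for the restriction of $M$ to a subspace $V$, and $y^+=\max\{y,0\}$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the two mode matrices and the bound $p_*$ below, and in Section IV on $p$. We freely use Azuma's inequality and the resulting strong law for bounded martingale differences.

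## II. Networked Control under Random Losses and Jamming

In this section we introduce the loop and the network, and then estimate the effect of each jammed packet.

### A. Control System

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)=(1-l(t))Kx(t),\qquad t\in\mathbb N_0,$$
where $x(t)\in\mathbb R^n$ and $l(t)=1$ marks a failed packet exchange. This is the control law of [1] with an attempt at every step. With $A_0\triangleq A+BK$ and $A_1\triangleq A$, we have $x(t+1)=A_{l(t)}x(t)$.

**Assumption 2.1.** The matrices $A_0$ and $A_1$ are invertible.

Fix $\Lambda\ge1$ such that $e^{-\Lambda}\|x\|\le\|A_qx\|\le e^{\Lambda}\|x\|$ for $q=0,1$. For a binary word $w=w_0\cdots w_{k-1}$ of length $|w|=k$, let $A_w\triangleq A_{w_{k-1}}\cdots A_{w_0}$.

### B. Characterization of the Network

*1) Random losses.* Let $\{l_{\rm R}(t)\}$ be a binary Markov chain with respect to a filtration $\{\mathcal F_t\}$. Specifically, $l_{\rm R}(t)$ is $\mathcal F_{t+1}$-measurable, $l_{\rm R}(0)$ is independent of $\mathcal F_0$, and
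$$\mathbb P[l_{\rm R}(t+1)=r\mid\mathcal F_{t+1}]=p_{l_{\rm R}(t),r}(t).$$

**Assumption 2.2.** There is $p_*>0$ such that $p_{q,r}(t)\ge p_*$ for all $q,r,t$.

This is equivalent to the bounds on transition probabilities used for the independent case in [1]. Both assumptions are in force everywhere except in Section V-C.

*2) Jamming attacks.* A jammer of *rate* $\varepsilon$ is a binary process $\{l_{\rm J}(t)\}$ such that, for some constant $\kappa$, almost surely
$$J(t)\triangleq\sum_{i<t}l_{\rm J}(i)\le\kappa+\varepsilon t,\qquad t\in\mathbb N_0.\tag{1}$$
It has *foresight* $D\in\mathbb N_0$ if $l_{\rm J}(t)$ is $\mathcal F_{t+D}$-measurable for some filtration as above. Foresight $0$ covers independent jammers and jammers who know the state and all past losses. Foresight $D=\infty$ means that the joint law is unrestricted, as in the dependent case of [1].

*3) Combination.* Let $l(t)\triangleq\max\{l_{\rm R}(t),l_{\rm J}(t)\}$ and
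$$\Phi(t,s)\triangleq A_{l(t-1)}\cdots A_{l(s)},\qquad \Phi_{\rm R}(t,s)\triangleq A_{l_{\rm R}(t-1)}\cdots A_{l_{\rm R}(s)}.$$
The *uniform exponent* of the unjammed loop is
$$\lambda\triangleq\lim_{T\to\infty}\frac1T\sup_s\mathbb E\ln\|\Phi_{\rm R}(s+T,s)\|.$$
The limit exists by subadditivity. For a time-homogeneous chain it is the usual Lyapunov exponent. The *worst-case exponent* is
$$\lambda_D(\varepsilon)\triangleq\sup\ \operatorname*{ess\,sup}\ \limsup_{t\to\infty}\frac1t\ln\|\Phi(t,0)\|,$$
where the supremum is over jammers of rate $\varepsilon$ and foresight $D$. If $\lambda_D(\varepsilon)<0$, the state converges exponentially, almost surely, under every such jammer. If $\lambda_D(\varepsilon)>0$, some such jammer makes a trajectory unbounded with positive probability.

**Remark 2.1.** For lower bounds on $\lambda_D(\varepsilon)$ we may use any attack with $\limsup J(t)/t<\varepsilon$ almost surely. For large $\kappa$, such an attack satisfies (1) with positive probability, and it can be stopped just before its first violation.

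### C. Cells and the Effect of a Jammed Packet

A pair of matrices is *irreducible* if it has no common invariant subspace other than $\{0\}$ and the whole space. A single-input loop is irreducible whenever $(A,B)$ is controllable and $(K,A)$ is observable. In a suitable basis, any $A_0,A_1$ are block triangular with irreducible diagonal pairs, which we call the *blocks* of the loop.

**Definition 2.2.** A *cell* of an irreducible pair is a subspace of least dimension among the nonzero subspaces $V$ whose orbit $\{A_wV\}_w$ is finite. The pair is *resonant* if some cell $V$ satisfies
$$\sup_w\big|\ln\|A_wA_1|_V\|-\ln\|A_wA_0|_V\|\big|=\infty.$$

A pair whose only cell is the whole space is not resonant. In particular, no block is resonant if neither $A_0$ nor $A_1$ has two distinct eigenvalues whose ratio is a root of unity. Indeed, each $A_q$ is then a polynomial in each of its positive powers, so subspaces with finite orbit are invariant.

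In the rest of this section the pair is irreducible and $\mathcal V$ is the orbit of a cell. Words act on $\mathcal V$ as a transitive permutation group, whose order we denote by $\sigma$. The members of $\mathcal V$ span the space, so $\|M\|\le C\max_{V\in\mathcal V}\|M|_V\|$ for every matrix $M$. We write $V\sim V'$ if $V=A_wU$ and $V'=A_{w'}U$ for some $U\in\mathcal V$ and words with $|w|=|w'|$. Let
$$g_V(s,t)\triangleq\mathbb E\ln\|\Phi_{\rm R}(t,s)|_V\|.$$

**Proposition 2.3.** If $V'\sim V$, $0\ne x\in V'$, and $s\le t$, then
$$\big|\mathbb E[\ln\|\Phi_{\rm R}(t,s)x\|\mid\mathcal F_s]-\ln\|x\|-g_V(s,t)\big|\le C.\tag{2}$$
Here $x$ and $V'$ may be $\mathcal F_s$-measurable.

*Proof.* By the tail bound (11) in the Appendix, we may replace $\ln\|\Phi_{\rm R}(t,s)x\|-\ln\|x\|$ by $\ln\|\Phi_{\rm R}(t,s)|_{V'}\|$ at bounded expected cost.

Run two independent copies of the chain from time $s$. The first has the conditional law and carries $V'$, and the second has the unconditional law and carries $V$. The two cells remain related by $\sim$. From cells $A_wU$ and $A_{w'}U$, the equally long words $w^{\sigma-1}0$ and $(w')^{\sigma-1}0$ lead to the same cell and the same last letter. There are finitely many pairs of cells, so these words can be taken of bounded length.

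By Assumption 2.2, the waiting time until the copies agree in cell and last letter has bounded mean. From then on, let them use the same letters. The two logarithmic norms differ by at most $2\Lambda$ times the waiting time. $\square$

In particular, $|g_V-g_{V'}|\le C$ for $V\sim V'$. For fixed $s$ and $V$, put $g(u,t)\triangleq g_{A_0^{u-s}V}(u,t)$. Every cell reached from $V$ in $u-s$ steps is related to $A_0^{u-s}V$. Applying (2) at times $u$ and $u'$ gives
$$|g(u,t)-g(u,u')-g(u',t)|\le C,\qquad s\le u\le u'\le t.\tag{3}$$

**Proposition 2.4.** Suppose the jammer has finite foresight $D$. For $s\le t$ and a unit vector $x\in V\in\mathcal V$,
$$\big|\ln\|\Phi(t,s)x\|-g_V(s,t)-M\big|\le C(D+1)(1+J(t)),$$
where $M$ is a sum of $t-s$ martingale differences bounded by $C$, for the filtration $\{\mathcal F_{u+D}\}_{u\ge s}$.

*Proof.* Let $y(u)\triangleq\Phi(u,s)x$. Let $Z_u$ and $Z_u'$ be the conditional expectations of $\ln\|\Phi_{\rm R}(t,u)y(u)\|$ given $\mathcal F_{u+D}$ and $\mathcal F_{u+D+1}$, respectively. For $u<t$, put $a=\min\{t,u+D\}$ and $b=\min\{t,u+D+1\}$. Proposition 2.3 gives
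$$\begin{aligned}
Z_u&=\ln\|\Phi_{\rm R}(a,u)y(u)\|+g(a,t)+O(1),\\
Z'_u&=\ln\|\Phi_{\rm R}(b,u)y(u)\|+g(b,t)+O(1),\\
Z_{u+1}&=\ln\|\Phi_{\rm R}(b,u+1)y(u+1)\|+g(b,t)+O(1).
\end{aligned}$$
By (3), the martingale differences $Z_u'-Z_u$ are bounded by $C$. Let $M$ be their sum. The difference $Z_{u+1}-Z_u'$ vanishes if $l_{\rm J}(u)=0$ and has modulus at most $2\Lambda(D+1)+C$ otherwise. Finally, $Z_t=\ln\|y(t)\|$ and $|Z_s-g_V(s,t)|\le C(D+1)$. $\square$

## III. Bounds on the Growth Exponent under Jamming

We now state the main result. It requires no irreducibility.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, there is $C=C(A_0,A_1,p_*)$ such that for all $\varepsilon\in(0,1/2]$:

(a) $\lambda_D(\varepsilon)\le\lambda+C(D+1)\varepsilon$ for every finite $D$;

(b) $\lambda_\infty(\varepsilon)\le\lambda+C\sqrt\varepsilon$;

(c) $\lambda_\infty(\varepsilon)\le\lambda+C\varepsilon\ln(1/\varepsilon)$ if no block is resonant.

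*Proof.* We first reduce the problem to a single block and then treat the three cases.

*Reduction.* Say that a block has *excess* $\omega\ge0$ if its products satisfy, almost surely,
$$\max_{0\le s\le t\le T}\big[\ln\|\Phi(t,s)\|-\lambda(t-s)\big]\le\omega T+o(T),\tag{4}$$
where $\lambda$ is still the exponent of the whole loop. A product of $T$ block triangular matrices expands into polynomially many terms. Each term consists of at most $n$ products of diagonal blocks over disjoint intervals, separated by single off-diagonal factors. Hence, if every block has excess $\omega$, the loop has growth exponent at most $\lambda+n\omega$.

We therefore work within one block. By the definition of $\lambda$, we have $g_V(s,t)\le\lambda(t-s)+o(T)$, uniformly over $V\in\mathcal V$ and $0\le s\le t\le T$.

*Case (a).* Apply Proposition 2.4 to a basis of unit vectors taken from cells. For each $\delta>0$, Azuma's inequality gives $\mathbb P[M>\delta T]\le e^{-c\delta^2T}$. A union bound over $s,t$ and the Borel–Cantelli lemma yield excess $C(D+1)\varepsilon$. The same argument shows that $\Phi_{\rm R}$ has excess $0$.

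In the remaining cases we use the natural filtration of $l_{\rm R}$, and we bound all jamming patterns simultaneously.

*Case (b).* Choose $k_*$ with $2^{k_*}\le1/\varepsilon<2^{k_*+1}$. For a dyadic interval $I=[a,b)=[j2^k,(j+1)2^k)$ with $k\le k_*$, let
$$X_I\triangleq\max_{V\in\mathcal V}\big(\ln\|\Phi_{\rm R}(b,a)|_V\|-g_V(a,b)\big)^+.$$
Proposition 2.4 without jamming and Azuma's inequality give $\mathbb E[X_I^4\mid\mathcal F_a]\le C4^k$. Each $X_I$ is $\mathcal F_b$-measurable and at most $2\Lambda2^k$. By the strong law, almost surely for large $T$,
$$\sum_{I\subset[0,T),\ |I|=2^k}X_I^4\le C2^kT,\qquad k\le k_*.\tag{5}$$

Remove the jammed instants from $[s,t)$. Split each remaining interval into maximal dyadic pieces of length at most $2^{k_*}$. Each interval contributes at most two pieces of each length below $2^{k_*}$. Thus, for large $T$, there are at most $3\varepsilon T$ pieces of each length, including the largest one.

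Follow the jammed image of a cell $V$ through these pieces. Submultiplicativity and (3) give
$$\ln\|\Phi(t,s)|_V\|\le g_V(s,t)+C(k_*+1)\varepsilon T+\sum_{\text{pieces}}X_I.$$
By Hölder's inequality and (5), the last sum is at most
$$\sum_{k\le k_*}(3\varepsilon T)^{3/4}(C2^kT)^{1/4}\le C\sqrt\varepsilon\,T.$$
Since $(k_*+1)\varepsilon\le C\sqrt\varepsilon$, the excess is $C\sqrt\varepsilon$.

*Case (c).* In a nonresonant block,
$$\|A_w|_{V'}\|\le C\|A_w|_V\|\quad\text{for all }w\text{ and all }V'\sim V.\tag{6}$$
To see this, fix words witnessing $V'\sim V$ and pass from one to the other by changing one letter at a time.

Take an unjammed trajectory $x(u)=\Phi_{\rm R}(u,0)x(0)\ne0$ that moves through cells $V(u)\in\mathcal V$. Put $H\triangleq\lceil1/\varepsilon\rceil$ and
$$R_u\triangleq\max_{u\le u'\le u+H}\ln\frac{\|\Phi_{\rm R}(u',u)|_{V(u)}\|\,\|x(u)\|}{\|x(u')\|}.$$
By (11), $\mathbb P[R_u>y\mid\mathcal F_u]\le CHe^{-cy}$. With $y_0\triangleq(2/c)\ln H$, we obtain $\mathbb E[(R_u-y_0)^+\mid\mathcal F_u]\le C/H$. The variable $R_u$ is bounded and $\mathcal F_{u+H}$-measurable. The strong law along each residue class modulo $H$ shows that, almost surely for large $T$,
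$$\sum_{u<T}(R_u-y_0)^+\le C\varepsilon T.$$

Remove the jammed instants from $[s,t)$ and cut also at multiples of $H$. For large $T$ this leaves at most $3\varepsilon T$ pieces $[u,u')$. At the start of each piece, the jammed cell $\Phi(u,s)V(s)$ is related to $V(u)$. By (6), the norm of the piece on that cell is at most $Ce^{R_u}\|x(u')\|/\|x(u)\|$. The ratios telescope, at a logarithmic cost of at most $2\Lambda$ per jammed instant. Hence
$$\ln\|\Phi(t,s)|_{V(s)}\|\le\ln\|\Phi_{\rm R}(t,s)\|+C(1+y_0)\varepsilon T.$$
As $V(0)$ ranges over $\mathcal V$, so does $V(s)$. The excess is therefore $C\varepsilon\ln(1/\varepsilon)$. $\square$

Theorem 3.1 converts a stability margin into a jamming margin. If $\lambda=-\delta$ with $\delta>0$ small, an attacker who knows only the past needs a rate of at least $c\delta$ to destabilize the loop. For an unrestricted attacker the guarantee is $c\delta^2$. The next section shows that this weakening is real.

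## IV. Exact Results for Bernoulli Losses

In this section the $l_{\rm R}(t)$ are independent with $\mathbb P[l_{\rm R}(t)=1]=p\in(0,1)$, and $p_*=\min\{p,1-p\}$.

### A. Attackers Who Know the Past

For an irreducible loop, let $\mathcal X$ be the union of the cells in $\mathcal V$, without the origin. When the whole space is the only cell, $\mathcal X=\mathbb R^n\setminus\{0\}$.

**Theorem 4.1.** Suppose that $(A_0,A_1)$ is invertible and irreducible, the losses are Bernoulli, and $\varepsilon\in(0,1)$. Then
$$\lambda_0(\varepsilon)=\inf\{(1-\varepsilon)\ln\beta+\varepsilon\ln\varphi\}.$$
The infimum is over $0<\beta\le\varphi$ for which some continuous $W\colon\mathcal X\to(0,\infty)$, with $W(ax)=|a|W(x)$, satisfies
$$W(A_0x)^{1-p}W(A_1x)^p\le\beta W(x),\qquad W(A_1x)\le\varphi W(x),\qquad x\in\mathcal X.\tag{7}$$
In particular, $\lambda_0(\varepsilon)<0$ if and only if (7) is feasible with $\beta\le\varphi$ and $(1-\varepsilon)\ln\beta+\varepsilon\ln\varphi<0$.

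*Proof.* Denote the infimum by $\lambda^*$. Under (7), the increments of $\ln W(x(t))$ are bounded. Their conditional mean is at most $\ln\beta$ when $l_{\rm J}(t)=0$ and at most $\ln\varphi$ otherwise. The strong law, applied to a basis of initial states in $\mathcal X$, gives $\lambda_0(\varepsilon)\le\lambda^*$. Thus $|\lambda^*|\le\Lambda$.

For the converse, fix a horizon $T$ and a price $\mu\ge0$. Let $f_0(x)=\ln\|x\|$ and $f_{k+1}=\mathcal Tf_k$, where
$$(\mathcal Tf)(x)\triangleq\max\{(1-p)f(A_0x)+pf(A_1x),\ f(A_1x)-\mu\}.$$
Then $f_T(x)$ is the largest value of $\mathbb E[\ln\|\Phi(T,0)x\|-\mu J(T)]$ over strategies based on past losses. Put
$$\zeta\triangleq\frac1T\max_{x\in\mathcal X,\ \|x\|=1}f_T(x),\qquad \ln W\triangleq\frac1T\sum_{k<T}f_k.$$
Convexity of $\mathcal T$ gives $\mathcal T\ln W\le\ln W+(f_T-f_0)/T\le\ln W+\zeta$. So (7) holds with $\beta=e^\zeta$ and $\varphi=e^{\zeta+\mu}$, and hence $\zeta+\mu\varepsilon\ge\lambda^*$.

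For every $\mu\ge0$, some pair consisting of a cell $V$ and a strategy therefore satisfies
$$\mathbb E\big[\ln\|\Phi(T,0)|_V\|-\mu J(T)\big]\ge T(\lambda^*-\mu\varepsilon).$$
There are finitely many such pairs, and never jamming is one of the strategies. By linear programming duality, some randomly drawn pair satisfies
$$\mathbb EJ(T)\le\varepsilon T,\qquad\mathbb E\ln\|\Phi(T,0)|_V\|\ge T\lambda^*.$$

Let $k=\lceil\sqrt T\rceil$. The attacker tracks a trajectory in $\mathcal X$ and repeats the following cycle of length $T+2k$. It draws a pair and idles for $k$ steps. It idles further until the current cell is $V$, but for at most $k$ steps. It then runs the drawn strategy for $T$ steps and idles for the rest of the cycle.

By transitivity, the cell $V$ is missed with probability at most $Ce^{-ck}$. The word that follows the first $k$ steps depends on those steps only through the cell reached. Apply (10) to each of the $|\mathcal V|$ possibilities. Outside an event of probability $Ce^{-ck}$, the increase of $\ln\|x\|$ over the cycle is at least the logarithmic norm of the $T$-step product on $V$, minus $Ck$. On the exceptional event the shortfall is $O(T)$.

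The conditional mean increase per cycle is thus at least $T\lambda^*-C\sqrt T$, and the jamming rate is at most $\varepsilon T/(T+2k)<\varepsilon$. The strong law and Remark 2.1 give $\lambda_0(\varepsilon)\ge\lambda^*$ as $T\to\infty$. $\square$

A solution of the matrix inequalities of [1], with $\rho=p+(1-p)\varepsilon$, gives a solution of (7) with $W(x)=(x^{\rm T}Px)^{1/2}$. Theorem 4.1 shows that averaging over the random loss and admitting nonquadratic $W$ remove all conservatism. Homogeneous functions are used in a related way, without an attacker, in [17].

### B. Attackers Who Know the Future

Call a block *dominant* if its own unjammed exponent equals $\lambda$.

**Theorem 4.2.** Suppose that $A_0,A_1$ are invertible and the losses are Bernoulli. If some dominant block is resonant, then for all small $\varepsilon$,
$$c\sqrt\varepsilon\le\lambda_\infty(\varepsilon)-\lambda\le C\sqrt\varepsilon.$$
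Otherwise, $0\le\lambda_\infty(\varepsilon)-\lambda\le C\varepsilon\ln(1/\varepsilon)$ for $\varepsilon\le1/2$.

*Proof.* We prove the upper bounds, construct a potential, and use it to build an attack.

*Upper bounds.* For a nondominant block, choose $H$ with $\mathbb E\ln\|\Phi_{\rm R}(H,0)\|\le\lambda H$ and split time into frames of length $H$. A jam changes the logarithmic norm of one frame by at most $2\Lambda H$. By the strong law, this block has excess $C\varepsilon$ in (4). Both upper bounds now follow from the proof of Theorem 3.1. Never jamming gives $\lambda_\infty(\varepsilon)\ge\lambda$.

*A potential.* Consider an irreducible pair with exponent $\lambda$. By (3), $g_V(0,t)$ is additive up to a constant along multiples of $\sigma$. Hence $g_V(0,t)=\lambda_Vt+O(1)$ for some $\lambda_V$. From (3) and $A_0V\sim A_1V$ we get $\lambda_V=\lambda_{A_0V}=\lambda_{A_1V}$, so $\lambda_V$ is constant on $\mathcal V$. Proposition 2.4 gives $\mathbb E\ln\|\Phi_{\rm R}(t,0)\|=\max_Vg_V(0,t)+O(\sqrt t)$, so this constant is $\lambda$.

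For $x\in\mathcal X$, let $\Psi(x)$ be a fixed Banach limit of the bounded sequence $\mathbb E\ln\|\Phi_{\rm R}(t,0)x\|-\lambda t$. Then
$$|\Psi(x)-\ln\|x\||\le C,\qquad(1-p)\Psi(A_0x)+p\Psi(A_1x)=\Psi(x)+\lambda.\tag{8}$$

*The attack.* It suffices to work in a dominant resonant block. Let $V$ be a cell witnessing resonance, and let $\mathcal V$ be its orbit. For $0\ne x\in V$, the process
$$\Xi_k\triangleq\Psi(\Phi_{\rm R}(k,0)A_1x)-\Psi(\Phi_{\rm R}(k,0)A_0x)$$
is a martingale with bounded increments and $|\Xi_0|\le C$.

From any position, some word of bounded length changes $\Xi$ by at least $1$. To construct it, first return the two cells to $(A_1V,A_0V)$ by a word of bounded length. By resonance, there is a fixed word $w$ whose norms on these two cells differ by a factor at least $e^R$, with $R$ as large as we wish. By Lemma A.2, inserting a suitable $z_i$ before $w$ makes the vector in the favored cell realize that cell's norm up to a constant factor. The total change of $\Xi$ is at least $R-C$ in modulus, with $C$ independent of $R$.

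It follows that $\mathbb E(\Xi_k-\Xi_0)^2\ge ck$ for large $k$. Also $\mathbb E(\Xi_k-\Xi_0)^4\le Ck^2$. Hölder's inequality gives $\mathbb E|\Xi_k-\Xi_0|\ge c\sqrt k$, and since the mean is zero, $\mathbb E\,\Xi_k^+\ge c\sqrt k-C$.

Use frames of length $H=\lceil1/\varepsilon\rceil$. In the first half of each frame, the attacker looks for the first instant at which the state lies in $V$ and $l_{\rm R}=0$. For small $\varepsilon$, such an instant exists with conditional probability at least $1/2$. The attacker jams it exactly when doing so increases $\Psi$ at the end of the frame. This satisfies (1) with $\kappa=1$. By (8), the conditional mean increase of $\Psi$ per frame is at least $\lambda H+c\sqrt H$. The strong law gives growth exponent at least $\lambda+c\sqrt\varepsilon$. $\square$

The next result shows when the linear law survives unlimited foresight. Define the largest effect of one jam on a word of length at most $k+1$ by
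$$G(k)\triangleq\max_{|v|+|w|\le k}\ln\frac{\|A_vA_1A_w\|}{\|A_vA_0A_w\|}.$$

**Theorem 4.3.** Suppose that $(A_0,A_1)$ is invertible and irreducible and the losses are Bernoulli.

(a) $\lambda_\infty(\varepsilon)-\lambda=O(\varepsilon)$ if and only if $G$ is bounded.

(b) Let $n=2$. Suppose that in some basis $A_1$ is a multiple of a rotation by an irrational multiple of $\pi$, while $A_0$ is not a multiple of an orthogonal matrix. Then for all large $D\le\infty$ and all small $\varepsilon$,
$$c\,\varepsilon\min\{D,\ln(1/\varepsilon)\}\le\lambda_D(\varepsilon)-\lambda\le C\varepsilon\min\{D,\ln(1/\varepsilon)\}.$$

*Proof.* We first show that, with $H=k+n$,
$$\lambda_D(\varepsilon)\ge\lambda+\tfrac\varepsilon2\,(G(k)-C)\quad\text{if }k<D\text{ and }\varepsilon H\le p_*^H.\tag{9}$$
Let $v,w$ attain $G(k)$, and let $x\in\mathcal X$ be the state at the start of a frame of length $H$. By irreducibility, the vectors $A_zx$ with $|z|<n$ span $\mathbb R^n$. By compactness, one such $z$ satisfies
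$$\|A_vA_1A_wA_zx\|\ge c\|A_vA_1A_w\|\,\|x\|.$$

The random losses in the frame begin with $zw0v$ with probability at least $p_*^H$. Jamming the displayed $0$ on this event requires foresight at most $k+1$. It raises $\Psi$ at the end of the pattern by at least $G(k)-C$. Using an independent coin, the attacker arranges to do so with probability exactly $\varepsilon H/2$ per frame. Now (8), the strong law, and Remark 2.1 give (9).

(a) If $G$ is unbounded, (9) shows that $(\lambda_\infty(\varepsilon)-\lambda)/\varepsilon\to\infty$. If $G$ is bounded, inserting the jams one at a time gives $\ln\|\Phi(t,0)\|\le\ln\|\Phi_{\rm R}(t,0)\|+CJ(t)$.

(b) The only cell is $\mathbb R^2$, so the upper bound follows from Theorem 3.1. By (9), it remains to prove $G(k)\ge ck-C$. We arrange a cancellation between expansion and contraction, in the spirit of [16].

Scale both matrices to have determinant $\pm1$, which shifts $G$ by a constant. Every unit vector $y$ admits a word $z$ of bounded length with $\|A_zy\|\le1/2$: rotate $y$ close to the contracted direction of $A_0$, apply $A_0$, and repeat. The same holds for $A_z^{-1}$.

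Fix a unit $y$ with $A_0y$ and $A_1y$ independent, and let $y'=A_0y/\|A_0y\|$. Concatenating $j$ such words gives $v,w$ of length $O(j)$ with $\|A_vy'\|=1/a$ and $\|A_w^{-1}y\|=1/b$, where $a,b\ge2^j$.

Use orthonormal bases whose first vectors follow these two trajectories. Each of the $j$ factors of $A_v$ and of $A_w^{-1}$ is then bounded and upper triangular, with first diagonal entry at most $1/2$. Summing a geometric series for the off-diagonal entry gives
$$A_v=\begin{bmatrix}1/a&O(a)\\0&\pm a\end{bmatrix},\qquad A_w=\begin{bmatrix}b&O(b)\\0&\pm1/b\end{bmatrix}.$$
From the basis at $y$ to the basis at $y'$, the matrix $A_0$ is upper triangular and $A_1$ is not. Hence $\|A_vA_0A_w\|\le C(a/b+b/a)$, whereas $\|A_vA_1A_w\|\ge c\,ab$. The ratio is at least $c4^j$. $\square$

## V. Numerical Examples

The three examples illustrate the square-root law, the logarithmic law, and the need for invertibility.

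### A. A Resonant Loop

Let $p=1/2$, $\gamma=0.99$, and
$$A=\gamma\begin{bmatrix}4&0\\0&1/4\end{bmatrix},\quad B=\begin{bmatrix}4\\-1\end{bmatrix},\quad K=\gamma\begin{bmatrix}-1&1/4\end{bmatrix},\quad A+BK=\gamma\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
The cells are the coordinate axes. Put $W(e_1)=4$ and $W(e_2)=1$. Without jamming, $S_t=\log_4\big(W(x(t))/(\gamma^tW(x(0)))\big)$ is a simple symmetric random walk, so $\lambda=\ln\gamma<0$. No test based only on the failure ratio can certify this, because the periodic pattern $1100$ is unstable.

Condition (7) holds with $\beta=\gamma$ and $\varphi=4\gamma$. Hence $\lambda_0(\varepsilon)\le\ln\gamma+\varepsilon\ln4$. The loop withstands every attacker who knows only the past and jams at most 72 packets in $10^4$ on average.

An attacker who knows the future needs only one packet in $10^4$. Jamming a packet that would have arrived reverses that step of the walk and all later steps. In each frame of length $H=10^4$, jam the first such packet if the walk from that step to the end of the frame has negative sum. On average at most one step precedes that packet, so the mean gain per frame is at least $\mathbb E|S_H|-2>77.7$. The exponent is therefore at least $\ln0.99+0.00777\ln4>0$.

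### B. The Plant and Gain of [1]

The matrix $A$ in [1] has trace $2.1$ and determinant $1.15$. Its eigenvalues have arguments $\pm\vartheta$ with $2\cos2\vartheta=211/115$. This is not an algebraic integer, so $\vartheta/\pi$ is irrational. For the gain given there, $A+BK$ has trace about $0.68$ and determinant about $0.0027$. It is invertible and has eigenvalues of different moduli. Thus Theorem 4.3(b) applies to this loop, with Bernoulli losses and an attempt at every step.

### C. A Singular Loop

Let $p=1/2$, let $A$ be the rotation by $\vartheta=\pi\alpha/2$, and take $B=e_2$ and $K=-e_2^{\rm T}A$. Each success puts the state on the first axis. A gap of $j$ steps between successes multiplies its norm by $|\cos j\vartheta|$. With $a_j\triangleq-2^{-j}\ln|\cos j\vartheta|$, the renewal–reward theorem gives $\lambda=-\frac12\sum_ja_j$.

Suppose the attacker jams whenever the last success occurred exactly $k$ steps ago. Its rate is below $2^{-k}$. It eliminates gaps of length $k$, doubles the probability of each longer gap, and increases the mean gap. Hence
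$$\lambda_0(2^{-k})\ge\lambda+\tfrac12\Big(a_k-\sum_{j>k}a_j\Big).$$

Take $\alpha=1+2\sum_i1/k_i$, where $k_1=3$ and $k_{i+1}=3^{\lceil2^{k_i}/k_i\rceil}$. The $i$th partial sum of $\alpha$ has reduced denominator $k_i$ and odd numerator. So $|\cos k_i\vartheta|$ is of order $k_i/k_{i+1}$, and $k_ia_{k_i}\to\ln3$. For large $i$, every $j<2k_i$ other than $k_i$ has $|\cos j\vartheta|\ge1/(2k_i)$. Using this with indices $i$ and $i+1$ gives
$$\sum_{k_i<j<k_{i+1}}a_j\le2^{-k_i}\ln(2k_i)+2^{1-2k_i}\ln(2k_{i+1})=o(1/k_i).$$
Thus $\lambda$ is finite and $\lambda_0(2^{-k_i})\ge\lambda+1/(2k_i)$ for large $i$. Along these rates, an attacker without foresight gains at least $c/\ln(1/\varepsilon)$. All three bounds of Theorem 3.1 therefore fail for this loop.

## VI. Conclusion

We studied how much a jammer can add to random packet losses in a time-triggered linear loop with invertible modes. Knowledge of the past allows at most linear damage, which we characterized exactly for Bernoulli losses and irreducible loops. Knowledge of the future can raise the damage to order $\varepsilon\ln(1/\varepsilon)$ or $\sqrt\varepsilon$, and for Bernoulli losses no order strictly between these two occurs.

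The general constants come from compactness and are not explicit. State-dependent triggering, under which the loop is only piecewise linear, is not covered and is a natural next problem.

## Appendix

Throughout, the pair is invertible and irreducible, and $\mathcal V$ is the orbit of a cell of dimension $d$. Lemma A.1 says that a vector is unlikely to grow much less than its cell.

**Lemma A.1.** Under Assumption 2.2, let $x$ be a unit vector in $V\in\mathcal V$. For every $k\ge1$, $t\ge s+k$, and word $w$,
$$\mathbb P\big[\|A_w\Phi_{\rm R}(t,s)x\|<e^{-Ck}\|A_w\Phi_{\rm R}(t,s)|_V\|\ \big|\ \mathcal F_s\big]\le Ce^{-ck}.\tag{10}$$
Moreover, for all $t\ge s$ and $y\ge0$,
$$\mathbb P\big[\|\Phi_{\rm R}(t,s)x\|<e^{-y}\|\Phi_{\rm R}(t,s)|_V\|\ \big|\ \mathcal F_s\big]\le Ce^{-cy}.\tag{11}$$

The proof uses a family of words, most of which connect a given past to a given future without cancellation. The exceptional words form two small sets, one determined by the past and one by the future. Call a word *neutral* if it fixes every member of $\mathcal V$.

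**Lemma A.2.** Let $N=16d$. There are $\ell\in\mathbb N$ and $c>0$ such that each $V\in\mathcal V$ has neutral words $z_1,\dots,z_N$ of length $\ell$ with the following property. To each $0\ne x\in V$ one can assign a set $P(x)$, and to each word $w$ a set $Q(w)$, both of fewer than $d$ indices, such that
$$\|A_wA_{z_i}x\|\ge c\|A_w|_V\|\,\|x\|\qquad\text{for }i\notin P(x)\cup Q(w).$$

*Proof.* We proceed in three steps.

*General position.* Let $\mathcal S_k$ be the set of neutral words of length divisible by $k$. We claim that the $\mathcal S_k$-orbit of a nonzero vector of $V$ lies in no finite union of proper subspaces of $V$.

Suppose otherwise. Finite unions of subspaces are closed under finite intersections and satisfy the descending chain condition. Hence a smallest such union contains the orbit. Words in $\mathcal S_k$ map this union into itself and so permute its components of largest dimension. One of them, $U$, is a nonzero proper subspace of $V$ with finite $\mathcal S_k$-orbit. Every word can be completed to a word in $\mathcal S_k$ by appending one of finitely many words. By invertibility, the full orbit of $U$ is finite, which contradicts the minimality of $V$.

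The same claim holds for nonzero linear functionals on $V$, by the same argument followed by passage to annihilators.

*A contracting word.* Let $\mathcal L$ be the compact closure of the set of all maps $A_w|_V/\|A_w|_V\|$, and let $r$ be the least rank in $\mathcal L$. Take $\Pi\in\mathcal L$ of rank $r$. By passing to a subsequence and appending a fixed word, we may assume that $\Pi$ is a limit along neutral words.

By the claim, some neutral $z$ has $\Pi A_z\Pi\ne0$. This map is a multiple of an element of $\mathcal L$, so it has rank $r$. Thus $A_z\Pi$ and its square have the same rank, and $A_z\Pi$ has exactly $r$ nonzero eigenvalues. By approximation, some nonempty neutral word $h$ has an invariant splitting $V=E\oplus F$ with $\dim E=r$, where all eigenvalues on $E$ exceed those on $F$ in modulus. We allow $F=\{0\}$.

A limit point $\Pi'$ of the normalized powers of $A_h|_V$ maps into $E$, and by minimality of $r$ its image is $E$. For $\psi\in\mathcal L$, the map $\psi\Pi'$ is zero or has rank $r$. So $\psi$ is either zero or injective on $E$. Compactness now gives the following property:

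$(*)$ For each $\eta>0$ there is $\eta'>0$ such that, if $\psi\in\mathcal L$ and $\|\psi|_E\|\ge\eta$, then $\|\psi y\|\ge\eta'$ for every unit $y\in V$ within distance $\eta'$ of $E$.

*The words.* Fix a unit vector $\xi\in E$ and a nonzero functional $f$ on $V$ that vanishes on $F$. By the claim, we can choose $a_i,b_i\in\mathcal S_{|h|}$, $i\le N$, successively, so that any $d$ of the vectors $A_{a_i}\xi$ are independent and any $d$ of the functionals $fA_{b_i}$ are independent. For a small fixed $\eta>0$, the sets
$$P(x)\triangleq\{i:|f(A_{b_i}x)|<\eta\|x\|\},\qquad Q(w)\triangleq\{i:\|A_wA_{a_i}\xi\|<\eta\|A_w|_V\|\}$$
then have fewer than $d$ elements.

Let $\ell$ be a large common multiple of the lengths $|h|$ over all cells in $\mathcal V$. Put $z_i\triangleq b_ih^{j_i}a_i$, with $j_i$ chosen so that $|z_i|=\ell$. If $i\notin P(x)$, the direction of $A_h^{j_i}A_{b_i}x$ tends to $E$ as $\ell\to\infty$, uniformly in $x$. If $i\notin Q(w)$, the normalization of $A_wA_{a_i}|_V$ satisfies the hypothesis of $(*)$ with a constant independent of $w$ and $\ell$. Fixing $\ell$ large enough and applying $(*)$ completes the proof. $\square$

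*Proof of Lemma A.1.* Let $m=\lfloor(k-1)/(\ell+1)\rfloor$. Between the instants $s,\ s+(\ell+1),\dots,\ s+m(\ell+1)$ lie $m$ slots of length $\ell$. Condition on $\mathcal F_s$ and on all letters outside these slots. By the Markov property the slots are independent, and in each slot every word has probability at least $\nu\triangleq p_*^{\ell+1}$.

We may therefore generate the slots in order as follows. With probability $\nu$ a slot is *active* and receives the word $z_i$ of the current cell, with $i$ uniform on $\{1,\dots,N\}$. Otherwise it is drawn from the residual distribution. The words $z_i$ are neutral, so the cells at the slot boundaries do not depend on the indices. Condition further on which slots are active, say $a$ of them, and on the contents of the inactive slots. The $a$ indices remain independent and uniform.

Call an active slot *past-blocked* if its index lies in $P(x')$, where $x'$ is the vector entering it. Call it *future-blocked* if its index lies in $Q(w')$, where $w'$ is the whole word following it, including $w$. The vector $x'$ depends only on earlier indices, and $w'$ only on later ones.

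Revealing the indices forward in time shows that any given $\lceil a/2\rceil$ active slots are all past-blocked with probability at most $16^{-a/2}$. A union bound shows that at least half are past-blocked with probability at most $2^{-a}$. Revealing the indices backward gives the same bound for future-blocked slots. If every active slot is blocked, one of these two events occurs. Hence the probability that there is no unblocked active slot is at most
$$2\,\mathbb E[2^{-a}]=2(1-\nu/2)^m\le Ce^{-ck}.$$

If some active slot is unblocked and has cell $V'$, Lemma A.2 gives
$$\|A_w\Phi_{\rm R}(t,s)x\|\ge c\|A_{w'}|_{V'}\|\,\|x'\|\ge c\,e^{-2\Lambda k}\|A_w\Phi_{\rm R}(t,s)|_V\|.$$
This proves (10), and we may take $C\ge2\Lambda$ there.

For (11), let $k=\lfloor y/C\rfloor$. The case $k=0$ is covered by enlarging the constant. If $k\ge1$ and $t-s\ge k$, apply (10) with the empty word. If $t-s<k$, the ratio of the two norms is at least $e^{-2\Lambda k}\ge e^{-y}$, so the event is empty. $\square$
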